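# Memory Needed for Near-Optimal Control of Unstable Plants with Sensor Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smith predictors and state observers compensate a sensor delay $\tau$ by running an internal model of the delay. We ask how much memory is needed when the controller may be nonlinear. We consider an exponentially unstable linear plant under standard linear-quadratic-Gaussian (LQG) assumptions. The controller is updated at a fixed, sufficiently short period that divides $\tau$. It carries one of $S$ symbols from each update to the next, and its computation within an update is unrestricted. For large $\tau$ we show: (1) The least $S$ that gives a cost within a factor $\rho\ge1+\varepsilon$ of the LQG optimum is of exact order $(1+\tau/\rho)^{k/2}$, where $k$ is the number of fastest growing modes. Near-optimal control therefore takes $\frac k2\log_2\tau+O(1)$ bits. (2) The tail of the disturbance sets this law. When impulses with density proportional to $e^{-|\iota|^\alpha}$, $1\le\alpha\le2$, are added, a sufficiently large fixed $\rho$ takes $\frac k\alpha\log_2\tau+O(1)$ bits. For impulses with a power-law tail of large exponent $p$, it takes of order $\tau/p$ bits. (3) A controller whose memory predicts the next sensor value with bounded error needs at least of order $\tau$ bits, even under Gaussian noise.

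## I. Introduction

Animals balance and move with sensory feedback that arrives late [1]. The usual explanation is that the nervous system keeps a copy of its recent commands and passes it through internal models of the body and of the delay [2], [3]. This raises a question about necessity: how much must a controller remember in order to compensate a delay well?

Both standard architectures remember a great deal. The Smith predictor [4] and the optimal predictor-based controller [5] store all commands issued during the last $\tau$ seconds. Cao, Cowan and Freudenberg [6] located this storage within the optimal estimator. With a Padé model of the delay, they showed that the estimator splits into a Kalman filter that does not depend on the delay and Padé modes that the innovations cannot excite. Those modes serve only to predict the sensory effect of the controller's own commands. Their decomposition suggests keeping the filter and asking how far the remainder can be compressed.

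Known necessity results are structural. Mirkin and Raskin [7] showed that stabilizing linear dead-time controllers have an observer–predictor form. Volkinshtein and Meir [8] showed, for sufficiently rich deterministic tasks, that the memory and the delayed measurement together determine the present state. Neither result counts memory. Data-rate theorems [9]–[11] count bits sent to a controller whose memory is unrestricted. Limits on memory have been studied for linear LQG controllers without delay [12] and for finite partially observed decision processes [13].

In this paper we determine the required memory for exponentially unstable plants, sampled controllers and long delays. Section II gives the model and the two main theorems. Section III proves the lower bounds, by showing that a controller with too few states must confuse a rare disturbance with a different past. Section IV describes a time-invariant controller with no delay line, and Section V shows that it matches these bounds. Section VI compares it with the Smith predictor, and Section VII discusses the implications. Two technical proofs are in the appendices.

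The construction borrows several ideas. Recovering a quantity from its residue and a correlated observation is lattice binning [14], and Sahai and Mitter [15] used modular labels for stabilization. Signaling through the plant is familiar from Witsenhausen's problem [16]. Our recovery from errors combines act-and-wait control [17] with an emergency mode in the spirit of [11]. Our clock is self-stabilizing in the sense of [18]; a three-bit clock for a different model appears in [19].

### Notation

Continuous time is $s$, and $t$ indexes sampling intervals. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator norms and the norm of $L^2[0,h]$. The relation $a\lesssim b$ means $a\le cb$, where $c$ depends only on the plant, the weights, the noise laws and the sampling period $h$. We write $a\asymp b$ if also $b\lesssim a$. The letter $\theta$ denotes a constant in $(0,1)$ with the same dependence, taken close enough to $1$.

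## II. Delay Compensation with Finite Memory

Consider the system, with any number of inputs and outputs,
$$\dot x=Ax+Bu+Ed,\qquad y=Cx,\qquad w^m(s)=y(s-\tau)+v(s),\tag{1}$$
where $x\in\mathbb R^n$ and $x(0)=0$. The noises $d$ and $v$ are independent, white and Gaussian, with intensities $V>0$ and $W>0$. The cost is
$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T(x^TQx+u^TRu)\,ds,\qquad Q\ge0,\ R>0 .$$
Assume that $(A,B)$ and $(A,E)$ are controllable and that $(A,C)$ and $(A,Q)$ are observable.

Let $\sigma$ be the largest real part of an eigenvalue of $A$, and assume $\sigma>0$. Among the complex Jordan blocks with real part $\sigma$, let $m$ be the largest size and let $k$ be the number of blocks of that size. Thus $k=1$ for an inverted pendulum, and $k=2$ for a single dominant oscillation. Put
$$g=\tau^{m-1}e^{\sigma\tau}.$$

Let $K$ and $L$ be the optimal regulator and estimator gains for the plant without delay. By [5], the least cost over all causal controllers is attained by applying $-K$ to the optimal prediction of the present state. It equals
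$$J^*(\tau)=J^*(0)+\int_0^\tau\|R^{1/2}Ke^{As}LW^{1/2}\|_F^2\,ds,\tag{2}$$
where $\|\cdot\|_F$ is the Frobenius norm. Since $A-BK$ and $A-LC$ are stable, a minimal realization of $Ke^{As}L$ retains the whole unstable part of $A$. Hence, for large $\tau$ and $h\le1$, with constants independent of $h$,
$$J^*(\tau)\asymp g^2,\qquad J^*(\tau+h)\le(1+ch)J^*(\tau).\tag{3}$$

Fix $h>0$, let $\tau=Mh$ with $M$ an integer, and put $D=M+1$. Interval $t$ is $[th,(t+1)h]$. Let $x_t=x(th)$, and let $u_t\in L^2[0,h]$ be the input on interval $t$. Let $Y_t$ be the sensor record that describes interval $t$; it is complete at time $(t+D)h$. An *$S$-state controller* is a measurable map
$$(\mu_t,Y_t)\longmapsto(\mu_{t+1},u_{t+D}),\qquad \mu_t\in\{1,\dots,S\},\tag{4}$$
with $\mu_0$ fixed and $u_0=\dots=u_M=0$. The symbol $\mu_t$ is all that the controller retains between updates. In particular, it has no separate access to its past commands or to the time. If the map may depend on $t$, we call the controller *time-varying*.

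Let $S(\tau,\rho)$ be the least $S$ for which a controller (4) has $J\le\rho J^*(\tau)$. Throughout, $\tau$ ranges over multiples of $h$.

**Theorem II.1.** *For every $\varepsilon>0$ there is $h_0>0$ with the following property. For each $h\le h_0$ there are $c_1,c_2,\tau_0>0$ such that*
$$c_1(1+\tau/\rho)^{k/2}\le S(\tau,\rho)\le c_2(1+\tau/\rho)^{k/2}$$
*for all $\tau\ge\tau_0$ and $\rho\ge1+\varepsilon$.*

For fixed $\rho$ the memory is thus $\frac k2\log_2\tau+O(1)$ bits. Taking $\rho=\tau$ shows that a number of bits independent of the delay comes within a factor $\tau$ of an optimum that grows exponentially.

To see the role of the noise law, suppose that an impulse $\iota_t\in\mathbb R^n$ is also added to the state at the end of each interval. The impulses are independent, identically distributed, and independent of $d$ and $v$. We keep (2) as the reference cost.

**Theorem II.2.** *Fix any $h>0$.*

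1. *Let the impulses have density proportional to $e^{-|\iota|^\alpha}$, where $1\le\alpha\le2$. For each sufficiently large fixed $\rho$,*
$$\log_2S(\tau,\rho)=\frac k\alpha\log_2\tau+O(1)\qquad(\tau\to\infty).$$
2. *Let the density be proportional to $(1+|\iota|)^{-n-p}$. There are $c_1,c_2,p_0>0$, independent of $p$, such that for $p\ge p_0$, each sufficiently large fixed $\rho$, and all large $\tau$,*
$$c_1\tau/p\le\log_2S(\tau,\rho)\le c_2\tau/p .$$
*The lower bound holds for every $p>2$.*

The lower bounds in both theorems also hold for time-varying controllers.

We close the section with the sampled description used in the proofs. With $\Phi=e^{Ah}$,
$$x_{t+1}=\Phi x_t+\Gamma u_t+d_t,\qquad Y_t=\mathcal Cx_t+\mathcal Du_t+\text{(Gaussian noise)}.\tag{5}$$
The noise terms of different intervals are independent and have mean zero. Impulses, when present, are included in $d_t$. Controllability gives $\Gamma$ a right inverse $\Gamma^+$, and observability gives $\mathcal C$ a left inverse $\mathcal C^+$.

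The expected cost of interval $t$ is
$$\mathbb E\|(x_t,u_t)\|_h^2+c_h,\qquad \|(x,u)\|_h\asymp|x|+\|u\|.\tag{6}$$
Here $c_h\ge0$ is a constant and $\|(x,u)\|_h^2$ is the noise-free cost of one interval. The equivalence of norms follows from $R>0$ and observability of $(A,Q)$.

Choose coordinates in which $A$ is in real Jordan form. Then $\Phi$ is block upper triangular. Its diagonal blocks act on groups of one or two coordinates, which we call *cells*, and on cell $j$ the diagonal block is $e^{\sigma_jh}$ times a rotation. Let $P$ and $P_\sigma$ project onto the Jordan blocks whose real part is nonnegative and equal to $\sigma$, respectively. Let $\Pi$ project onto the last cells of the blocks with real part $\sigma$ and size $m$. Then $\Pi$ has rank $k$ and $\Pi\Phi=\Pi\Phi\Pi$.

The Jordan form gives
$$|\Phi^i\xi|\lesssim e^{\sigma hi}\big((1+i)^{m-1}|\Pi\xi|+(1+i)^{m-2}|\xi|\big).$$
With $|\xi|_*=|\Pi\xi|+|\xi|/M$, it follows that
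$$|\Phi^i\xi|\lesssim g\,\theta^{M-i}|\xi|_*\qquad(0\le i\le M).\tag{7}$$
Inspecting the first cell of each block gives
$$|\Phi^D\xi|\gtrsim g|\xi|\qquad(\xi\in\operatorname{range}\Pi).\tag{8}$$

## III. Rare Disturbances Force the Controller to Remember

In this section the controller may be time-varying, $\tau$ is large, and $J\le\rho J^*(\tau)$ with $\rho\ge1$.

A *push by $\Delta$ at time $t$* is a deterministic translation of the noise of interval $t-1$ that adds $\Delta$ to $x_t$ and leaves $Y_{t-1}$ unchanged. To construct one, add to $d$ a function of norm $\lesssim|\Delta|$ that steers the state by $\Delta$, and subtract its sensor response from $v$. By the Cameron–Martin formula and the Cauchy–Schwarz inequality, every function $X\ge0$ of the noise satisfies
$$\mathbb E[X\text{ after the push}]\le\chi(|\Delta|)\,(\mathbb EX^2)^{1/2},\qquad\chi(r)=e^{cr^2}.\tag{9}$$

When impulses are present we translate $\iota_{t-1}$ instead. In the two cases of Theorem II.2, (9) then holds with
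$$\chi(r)=c\,e^{cr^\alpha}\qquad\text{and}\qquad\chi(r)=(1+r)^{n+p},\tag{10}$$
respectively. The first follows from $|\iota+\Delta|^\alpha\le\frac32|\iota|^\alpha+c|\Delta|^\alpha$, and the second bounds the ratio of the densities. For pushes at different times the factors $\chi$ multiply.

Define the normalized prediction
$$\zeta_t=g^{-1}\Big(\Phi^Dx_t+\sum_{i=0}^{M}\Phi^{M-i}\Gamma u_{t+i}\Big).$$
It depends only on the noise before interval $t$, and
$$\zeta_{t+1}=\Phi\zeta_t+g^{-1}(\Phi^Dd_t+\Gamma u_{t+D}).\tag{11}$$
The difference $x_{t+D}-g\zeta_t$ has mean zero and is independent of $\zeta_t$. By (3) and (6), the long-run average of $\mathbb E|\zeta_t|^2$ is therefore $\lesssim\rho$.

Put $j=\lfloor M/2\rfloor$. By averaging, we can fix $t>j$ such that, with $t^*=t-j+D$,
$$\mathbb E|\zeta_t|^2+\mathbb E|\zeta_{t^*}|^2\lesssim\rho .\tag{12}$$
Let $\lambda=e^{\sigma\tau/3}$, so that $\|\Phi^{-i}P_\sigma\|\le1/\lambda$ for $i\ge j$.

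For $\Delta\in\operatorname{range}\Pi$ with $|\Delta|\le\lambda$, let a superscript $\Delta$ denote the trajectory obtained by a push by $\Phi^{-j}\Delta$ at time $t-j$. This push has size at most one, and it changes no input before $u_{t^*}$. Hence
$$x_t^\Delta=x_t+\Delta,\qquad\mathbb E|\zeta_t^\Delta|\le c_*\sqrt\rho\tag{13}$$
for a constant $c_*$. Set $Z^\Delta=P_\sigma\zeta_t^\Delta-g^{-1}\Phi^D\Delta$.

**Lemma III.1.** *For any two such vectors $\Delta$ and $\Delta'$,*
$$\mathbb E\Big[|Z^\Delta-Z^{\Delta'}|\,\mathbf 1\{\mu_t^\Delta=\mu_t^{\Delta'}\}\Big]\lesssim\sqrt\rho\;\chi(|\Delta-\Delta'|)/\lambda .$$

*Proof.* Apply to trajectory $\Delta$ a second push, by $\Delta'-\Delta$ at time $t$, and mark the result with a tilde. Then
$$\tilde x_t=x_t^{\Delta'},\qquad\tilde\mu_t=\mu_t^\Delta,\qquad P_\sigma(\tilde\zeta_t-\zeta_t^{\Delta'})=Z^\Delta-Z^{\Delta'}.$$

Suppose $\mu_t^\Delta=\mu_t^{\Delta'}$. At time $t$ the tilde trajectory and trajectory $\Delta'$ have the same plant state and the same memory. On intervals $t,\dots,t^*-1$ they have the same inputs and the same noise. They therefore produce the same records on these intervals, and the controller issues the same commands $u_{t+D},\dots,u_{t^*-1+D}$.

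By (11), the difference between their predictions evolves in open loop:
$$P_\sigma(\tilde\zeta_{t^*}-\zeta_{t^*}^{\Delta'})=\Phi^{D-j}(Z^\Delta-Z^{\Delta'}).$$
Thus $\lambda|Z^\Delta-Z^{\Delta'}|\le|\tilde\zeta_{t^*}|+|\zeta^{\Delta'}_{t^*}|$ on this event. Take expectations and apply (9) and (12). ∎

**Proposition III.2.** *If $\ell\ge1$ and $\ell^{2k}\chi(2\ell)\le\lambda^{1/2}$, then $S\gtrsim(\ell/\sqrt\rho)^k$.*

*Proof.* Let $G$ be a maximal $c\sqrt\rho$-separated subset of the ball of radius $\ell$ in $\operatorname{range}\Pi$, where $c$ is a large constant. Then $(\ell/\sqrt\rho)^k\lesssim|G|\lesssim\ell^k$.

Call $\Delta\in G$ *typical* if $|\zeta_t^\Delta|\le4c_*\sqrt\rho$. By (13), each point is typical with probability at least $3/4$. Hence, with probability at least $1/2$, at least half the points are typical.

Suppose $S<|G|/2$. On that event two typical points have the same memory symbol. By (8) and the choice of $c$, they satisfy $|Z^\Delta-Z^{\Delta'}|\ge\sqrt\rho$. Summing Lemma III.1 over pairs gives
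$$1\lesssim|G|^2\chi(2\ell)/\lambda\lesssim\lambda^{-1/2},$$
which fails for large $\tau$. ∎

*Proof of the lower bounds in Theorems II.1 and II.2.* For Gaussian noise take $\ell=c\sqrt\tau$ with $c$ small, and use also $S\ge1$. For the two laws in (10), take $\ell=c\tau^{1/\alpha}$ and $3\ell=\lambda^{1/(2(2k+n+p))}$, respectively. ∎

The same lemma shows that having no memory is exponentially worse than having the constant number of bits allowed by Theorem II.1.

**Corollary III.3.** *If $S=1$, then $\rho\gtrsim e^{2\sigma\tau/3}$.*

*Proof.* Let $\Delta$ be a unit vector in $\operatorname{range}\Pi$, and let $I=\lceil c\sqrt\rho\rceil$ with $c$ large. If $I>\lambda$ we are done. Otherwise (8) and (13) give $\mathbb E|Z^{I\Delta}-Z^0|\gtrsim I$. Lemma III.1, applied to $I$ consecutive unit steps, bounds this expectation by a constant times $I\sqrt\rho/\lambda$. Hence $\sqrt\rho\gtrsim\lambda$. ∎

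## IV. A Control Architecture Without a Delay Line

The controller rounds each innovation of the Kalman filter to a lattice point, called a *token*, and issues commands that cancel it. The measured state is dominated by tokens whose cancellation is not yet visible. Their total effect is exponentially large, but it lies on a lattice, and the measurement locates it to within the noise. A short residue then identifies it exactly.

Fix $\delta_0\in(0,1]$ and put $F=\lceil\delta_0^{-2}\rceil+1$. The design uses a noise bound $\ell$ and two resolutions $\delta,\delta'$, with
$$\delta_0\le\delta\le\delta'\le\ell,\qquad1\le\ell\le g^{1/4}.\tag{14}$$
It also uses a lifetime $\bar a$, which is a multiple of $2D$ with $\log\bar a=O(M)$. From now on "large $M$" may depend on $\delta_0$, but not on the choice within (14). Constants in $\lesssim$ depend on none of these parameters.

### A. Lattices

Put $\delta_j=\delta$ on the cells of $\Pi$, and $\delta_j=\delta'$ on the other cells of $P$. Put $N_j=\lceil c_3\ell/\delta_j\rceil$, with $c_3$ to be chosen. For an integer $a$, let $G_a$ multiply cell $j$ by $\delta_j2^{-\lfloor a\sigma_jh/\ln2\rfloor}$, and let $N$ multiply cell $j$ by $N_j$. In $\operatorname{range}P$ define
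$$\Lambda_a=\Phi^aG_a\mathbb Z^{\operatorname{rank}P},\qquad\Lambda_a'=\Phi^aG_aN\,\mathbb Z^{\operatorname{rank}P}.$$
Call a vector *small* if its norm in each cell $j$ is at most $F\delta_j$.

**Lemma IV.1.** *For every $a$:*

1. *$\Phi\Lambda_a\subset\Lambda_{a+1}$.*
2. *Every vector in $\operatorname{range}P$ can be rounded to $\Lambda_a$ with error at most $2\delta_j$ in each cell $j$.*
3. *A nonzero point of $\Lambda_a$ has norm at least $\delta_j$ in some cell $j$. For $\Lambda_a'$ the bound is $N_j\delta_j$.*
4. *$\Lambda_a$ has at most $(2F+1)^n$ small points.*

*Proof.* The exponents $\lfloor a\sigma_jh/\ln2\rfloor$ do not decrease with $a$, which gives part 1. The matrix $\Phi^aG_a$ is block upper triangular, and its diagonal block $j$ is a rotation times a number in $[\delta_j,2\delta_j)$. Parts 2 and 4 follow by choosing the integer coordinates cell by cell, from last to first. For part 3, consider the last cell whose integer coordinates are not all zero. ∎

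### B. Cancellation of a token

Let $(\mathcal K\xi)(s)=Ke^{(A-BK)s}\xi$ for $0\le s\le h$. Then $\Psi=\Phi-\Gamma\mathcal K=e^{(A-BK)h}$ is stable. For a token $q$, put $X_0(q)=\Phi^Mq$ and
$$U_i(q)=\begin{cases}-\mathcal KX_i(q),&q\text{ small and }i<F-1,\\-\Gamma^+\Phi X_i(q),&\text{otherwise,}\end{cases}\qquad X_{i+1}(q)=\Phi X_i(q)+\Gamma U_i(q).\tag{15}$$
A small token is regulated optimally for $F-1$ intervals and then removed. Any other token is removed in one interval.

Thus $X_i=0$ and $U_i=0$ for $i\ge F$. For $i\ge1$, both depend only on $\bar q$, where $\bar q=q$ if $q$ is small and $\bar q=0$ otherwise.

### C. Labels

Each command carries a label that can be read when its effect reaches the sensor. The label $\mathbf l_t$ lists the following:

- three integer clock registers;
- the digits, in base $\lceil g^{1/4}\rceil$, of an *age* $a_t\in\{0,\dots,\bar a\}$;
- the tokens $q_t,\bar q_{t-1},\dots,\bar q_{t-F+1}$, where the one with lag $i$ lies in $\Lambda_{a_t+1-i}$.

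The dimension of the label can be taken independent of $M$.

The operator $\mathcal D$ is convolution with the nonzero analytic kernel $Ce^{As}B$. It is injective on some input channel, so $\mathcal D(\ker\Gamma)$ has infinite dimension. Let $\mathcal U$ be the finite-dimensional space $\operatorname{range}\mathcal K+\operatorname{range}\Gamma^+$. We can therefore choose bounded linear maps $\mathcal T$, from labels to inputs, and $\mathcal R$, from records to labels, with
$$\Gamma\mathcal T=0,\qquad\mathcal R\mathcal D\mathcal T=I,\qquad\mathcal R\mathcal C=0,\qquad\mathcal R\mathcal D\,\mathcal U=0 .$$
The command is
$$u_{t+D}=\sum_{i=0}^{F-1}U_i(q_{t-i})+\sqrt g\,\mathcal T\mathbf l_t.\tag{16}$$
The initial zero inputs correspond to zero labels.

It follows that $g^{-1/2}\mathcal RY_t=\mathbf l_{t-D}+g^{-1/2}\omega_t'$, where $\omega'_t$ is Gaussian with a law independent of $M$. The controller rounds the integer entries and clips them to their ranges. It then takes the nearest lattice point for each token, and evaluates (16) to obtain a decoded input $\hat u_t$.

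We say that interval $t$ has a *fault* if $|\omega'_t|\ge\delta_0\sqrt g/2$. Faults are independent and have probability at most $e^{-cg}$, with $c>0$ independent of $M$. Without a fault the label is read exactly, by Lemma IV.1(3). Then $\hat u_t=u_t$, and the measured state satisfies
$$x_t^m:=\mathcal C^+(Y_t-\mathcal D\hat u_t)=x_t+v_t,\tag{17}$$
where $v_t$ is Gaussian.

### D. Clock

The following lemma, proved in Appendix A, avoids storing a counter.

**Lemma IV.2.** *With three stored bits, and three label registers in $\{0,\dots,2D-1\}$, the controller can compute a phase $\varphi_t\in\{0,\dots,2D-1\}$ with the following property. From any state, after $8D^2$ intervals without a fault and until the next fault, $\varphi_{t+1}=\varphi_t+1\bmod 2D$.*

When this relation holds we call the clock *synchronized*. An *epoch* consists of $2D$ intervals beginning at phase zero.

### E. The update

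The controller is either *resting* or *running*, and it changes mode only at phase zero. There, a resting controller *restarts*, that is, begins to run. A running controller begins to rest if $a_t=\bar a$ or $|Px_t^m|>g^2$.

From a restart until the next phase zero, $a_t=\varphi_t$. After that, $a_t=\min(a_{t-D}+D,\bar a)$, with $a_{t-D}$ read from the label. A resting controller sets its age and all its tokens to zero, so that it sends only the clock registers.

A running controller first obtains from the label the token $q_{t-D}$ and the vectors
$$r_t=\sum_{i=1}^{F-1}X_i(q_{t-D-i}),\qquad r_{t+1}=\sum_{i=0}^{F-1}X_{i+1}(q_{t-D-i}).$$
It then performs four steps.

1. **Filter.** Use coordinates in which $\Omega=e^{(A-LC)h}$ is a strict contraction. Let $\check x_t$ be the point closest to $x_t^m$ in the stored filter residue class; at a restart let $\check x_t=x_t^m$. Run the delay-free Kalman filter across the interval from $\check x_t$, with data $Y_t$ and $\hat u_t$, to obtain $\hat x_{t+1}$. Round it to $F^{-1}\mathbb Z^n$ and store the result modulo $F\mathbb Z^n$.

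2. **Recover the pending sum.** Let $z_t$ be the point of the stored coset of $\Lambda'_{a_t}$ whose distance from $P(x_t^m-r_t)$ is less than $N_j\delta_j/2$ in every cell. By Lemma IV.1(3), there is at most one. At a restart let $z_t=0$.

3. **Form a token.** Obtain $q_t$ by rounding
$$P(\hat x_{t+1}-r_{t+1})-\Phi z_t+\Phi^Dq_{t-D}$$
to $\Lambda_{a_t+1}$ as in Lemma IV.1(2). Except at a restart, replace $q_t$ by zero if $|q_t|>c_4\ell$, with $c_4$ to be chosen.

4. **Act and store.** Issue (16). Store the coset in $\Lambda_{a_t+1}/\Lambda'_{a_t+1}$ of
$$z_{t+1}=\Phi z_t-\Phi^Dq_{t-D}+q_t,\tag{18}$$
as its integer coordinates modulo the $N_j$. Store $\bar q_t,\dots,\bar q_{t-F+2}$ by their indices among the small lattice points.

If an earlier error makes an operation undefined, its result is taken to be zero.

The controller is time-invariant. Apart from the coset in step 4, its memory has a size that depends only on $F$ and $n$. Hence
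$$S\le c(\delta_0)\,(\ell/\delta)^k(\ell/\delta')^n .\tag{19}$$

## V. Decomposition of the Closed Loop State

When $\hat u_t=u_t$, the filter error $\epsilon_t=x_t-\hat x_t$ obeys
$$\epsilon_{t+1}=\Omega(x_t-\check x_t)+f_t,$$
where $f_t$ depends only on the noise of interval $t$, including any impulse. Put $\omega_t=(d_t,v_t,f_t)$, and assume $\mathbb E|\omega_t|^8<\infty$. Extend the noise to negative times by independent copies, and define stationary processes by
$$e_{t+1}=\Omega e_t+f_t,\qquad\nu_t=\Phi e_t+d_t-e_{t+1},\qquad b_t=\sum_{i\ge0}\theta^i(1+|\omega_{t-i}|).$$
Thus $e_t$ is the error of the unquantized Kalman filter and $\nu_t$ is its correction over one interval. As in [6], neither depends on the delay.

Our reference is the stationary solution of (5) given by
$$\xi_t=\sum_{i\ge0}\Psi^i\Phi^M\nu_{t-D-i},\qquad x_t^\circ=e_t+\sum_{i=0}^{M-1}\Phi^i\nu_{t-1-i}+\xi_t,\qquad u_t^\circ=-\mathcal K\xi_t.\tag{20}$$
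By (7), its cost satisfies $J^\circ\lesssim g^2$. Without impulses, the input at time $th+s$ is $-K$ times the optimal prediction of the state over the horizon $\tau+s$. The completion of squares that gives (2) then gives
$$J^\circ=\frac1h\int_0^hJ^*(\tau+s)\,ds\le J^*(\tau+h).\tag{21}$$

Consider a run that restarts at $t_0$ after a complete epoch of rest. Call it *clean* for as long as the clock is synchronized, no fault occurs, and $|\omega_t|\le\ell$. Set $q_t=0$ for $t<t_0$.

**Lemma V.1.** *The constants $c_3,c_4$ can be chosen so that the following holds for large $M$. During a clean run, step 2 returns*
$$z_t=\sum_{i=0}^M\Phi^iq_{t-1-i},\tag{22}$$
*no token is replaced by zero, and the run does not end before age $\bar a$. For $t>t_0$, the remainder $\eta_t=x_t-z_t-r_t$ differs from $\epsilon_t$ by at most $2\delta_j$ in each cell $j$ of $P$. Moreover,*
$$|\epsilon_t|\lesssim\min(\ell,b_t),\qquad|\epsilon_t-e_t|\lesssim\frac1F\sum_{i\ge1}\theta^ib_{t-i}^2+\theta^{t-t_0}b_{t_0+1}.\tag{23}$$

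*Proof.* We treat the filter first, in the coordinates of step 1. Let $\bar x_t$ be the rounded value of $\hat x_t$. It belongs to the stored class, so $|\check x_t-x_t^m|\le|\bar x_t-x_t^m|$. Also $\check x_t=\bar x_t$ if $|\bar x_t-x_t^m|<F/2$. Consequently,
$$|x_t-\check x_t|\le|\epsilon_t|+2|v_t|+\sqrt n,\qquad|\check x_t-\bar x_t|\le4|\bar x_t-x_t^m|^2/F .$$
Since $\Omega$ is a contraction and $|\epsilon_{t_0+1}|\lesssim|\omega_{t_0}|$, the first inequality gives the first part of (23). The second then gives $|\check x_t-\hat x_t|\lesssim b_t^2/F$. The rest of (23) follows from
$$\epsilon_{t+1}-e_{t+1}=\Omega(\epsilon_t-e_t)+\Omega(\hat x_t-\check x_t).$$

Now let $z_t$ denote the sum (22). The age is $a_t=t-t_0$, so $z_t\in\Lambda_{a_t}$ by Lemma IV.1(1), and $z_t$ satisfies (18). From (15) and (16),
$$r_{t+1}=\Phi r_t+\Phi^Dq_{t-D}+\Gamma u_t.$$
Therefore
$$\eta_{t+1}=\Phi\eta_t+d_t-q_t.\tag{24}$$

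We proceed by induction, noting that step 2 is correct at $t_0$. If it is correct at $t$, the rounding in step 3 makes $P(\eta_{t+1}-\epsilon_{t+1})$ equal to the rounding error. Thus $|P\eta_{t+1}|\lesssim\ell$. For $t>t_0$, (24) shows that the rounded token has norm $\lesssim\ell$, so it is kept if $c_4$ is large. Next,
$$P(x^m_{t+1}-r_{t+1})-z_{t+1}=P(\eta_{t+1}+v_{t+1})$$
has norm $\lesssim\ell$. If $c_3$ is large, step 2 is correct at $t+1$.

Finally, for $t\ge t_0+2D$ the restart token occurs in neither $z_t$ nor $r_t$. By (7), $|Px_t^m|\lesssim g\ell$, which is less than $g^2$ for large $M$. ∎

Outside clean runs we need only a crude bound, which is proved in Appendix B.

**Lemma V.2.** *There is $c_0>0$, depending only on the plant and $h$, such that for large $M$ the moments $\mathbb E(|x_t|+\|u_t\|)^4$ are finite and*
$$\limsup_{t\to\infty}\mathbb E(|x_t|+\|u_t\|)^4\le e^{c_0M}.$$

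We now fix $\bar a$ between $e^{2c_0M}$ and $2e^{2c_0M}$.

**Proposition V.3.** *Suppose that (14) holds and $\mathbb P(|\omega_t|>\ell)\le e^{-7c_0M}$. Then, for large $M$,*
$$\sqrt J-\sqrt{J^\circ}\lesssim g\bar\delta,\qquad\text{where }\bar\delta=\delta+\delta'/M .$$

*Proof.* Call $t$ *regular* if it lies in a clean run and has age at least $2M^2$.

*Irregular times.* Divide time into windows of length $\bar a^2$. A window contains a fault, or an interval with $|\omega_t|>\ell$, with probability at most $1/\bar a$. In any other window the clock is synchronized after $8D^2$ intervals. The age rule then forces a complete epoch of rest within $\bar a+O(D)$ further intervals. From there on, by Lemma V.1, clean runs of length $\bar a$ alternate with single epochs of rest.

The long-run average probability that $t$ is irregular is therefore $\lesssim M^2/\bar a$. By Lemma V.2 and the Cauchy–Schwarz inequality, irregular times contribute $o(1)$, as $M\to\infty$, to the average of $\mathbb E\|(x_t,u_t)\|_h^2$.

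*Tokens approximate the Kalman corrections.* Fix a large $t$. For a random variable $X$, write
$$[X]=\big(\mathbb E[X^2;\ t\text{ regular}]\big)^{1/2}.$$
Suppose $t$ is regular and $t-M^2\le t'\le t$. Tokens lie in $\operatorname{range}P$, so (24) gives
$$|(I-P)\eta_{t'}|\lesssim b_{t'}+\theta^{t'-t_0}|x_{t_0}|.$$
The terms that involve the random time $t_0$, here and in (23), are bounded by
$$\sum_{2M^2\le i\le t}\theta^{i-M^2}\big(|x_{t-i}|+b_{t-i+1}\big).$$
By Lemma V.2, this sum has root mean square at most $\theta^{M^2}e^{O(M)}=o(1)$.

Use Lemma V.1 for the components in $\operatorname{range}P$, and recall that $1/F\le\delta_0\le\delta$. We obtain $\big[|\eta_{t'}-e_{t'}|_*\big]\lesssim\bar\delta$. By (24),
$$q_{t'}-\nu_{t'}=\Phi(\eta_{t'}-e_{t'})-(\eta_{t'+1}-e_{t'+1}).$$
Since $\Pi\Phi=\Pi\Phi\Pi$, we have $|\Phi\xi|_*\lesssim|\xi|_*$. Hence, for $t'<t$,
$$\big[|q_{t'}-\nu_{t'}|_*\big]\lesssim\bar\delta .\tag{25}$$

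In the same way, (23) and (24) bound cell $j$ of $q_{t'}$ by a constant times $\delta_j+b_{t'+1}$. A token that is not small therefore requires $b_{t'+1}\gtrsim F\delta_0\ge1/\delta_0$. This has probability $\lesssim\delta_0^4$. Hölder's inequality and (25) give
$$\big[(|q_{t'}|_*+|\nu_{t'}|_*)\,\mathbf 1\{q_{t'}\text{ not small}\}\big]\lesssim\bar\delta .\tag{26}$$

*Comparison of costs.* At a regular time,
$$x_t-x_t^\circ=\eta_t-e_t+\sum_{i=0}^{M-1}\Phi^i(q_{t-1-i}-\nu_{t-1-i})+\sum_{i\ge0}\big(X_i(q_{t-D-i})-\Psi^i\Phi^M\nu_{t-D-i}\big).$$
By (7) and (25), the terms before the last sum contribute $\lesssim g\bar\delta$ in the seminorm $[\,\cdot\,]$.

In the last sum, consider a term with $i<F-1$. If its token is small, it equals $\Psi^i\Phi^M(q-\nu)$. Otherwise its norm is $\lesssim g\theta^i(|q|_*+|\nu|_*)$. By (25) and (26), these terms contribute $\lesssim g\bar\delta$ in total. The terms with $i\ge F-1$ contribute $\lesssim g\theta^F(1+\bar\delta)\lesssim g\bar\delta$.

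The same estimates apply to $u_t-u_t^\circ$, with $U_i$ in place of $X_i$. The label adds at most $c(\delta_0)g^{3/4}=o(g)$. Thus
$$\big[\|(x_t-x_t^\circ,\;u_t-u_t^\circ)\|_h\big]\lesssim g\bar\delta.$$
The triangle inequality and (6) complete the proof. ∎

*Proof of the upper bound in Theorem II.1.* By (3) and (21), we can choose $h_0$ so that $J^\circ\le(1+\varepsilon/2)J^*(\tau)$. Since $\omega_t$ is Gaussian, $\ell=c\sqrt M$ meets the tail condition when $c$ is large. Take $\delta'=\ell$ and $\delta=\min(\ell,\delta_0\sqrt\rho)$. Proposition V.3 gives
$$\sqrt{J/J^*(\tau)}\le\sqrt{1+\varepsilon/2}+c'\big(\delta_0\sqrt\rho+M^{-1/2}\big),$$
where $c'$ does not depend on $\delta_0$. For small $\delta_0$ and large $M$, the right side is at most $\sqrt\rho$ for every $\rho\ge1+\varepsilon$. Now apply (19). ∎

*Proof of the upper bounds in Theorem II.2.* Take $\delta=\delta_0=1$. In case 1, take $\delta'=M^{1/\alpha}$ and $\ell=cM^{1/\alpha}$ with $c$ large. In case 2, take $\delta'=1$ and $\ell=e^{8c_0M/p}$. For $p$ above a constant $p_0>8$, this $\ell$ is at most $g^{1/4}$.

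In both cases the tail condition holds for large $M$, and $\bar\delta\le2$. Hence $J\lesssim g^2\asymp J^*(\tau)$. The bound (19) gives $S\lesssim\tau^{k/\alpha}$ and $S\le c\,e^{8c_0(k+n)M/p}$, respectively. ∎

## VI. Relation to the Smith Predictor

The Smith predictor and the observer of [6] both generate a prediction of the sensor signal from their internal state, and then subtract it from the measurement. For an unstable plant, this operation alone takes far more memory than near-optimal control does.

**Proposition VI.1.** *Consider (1) with any $S$-state controller, possibly time-varying. For large $\tau$, every $t\ge D$ and every function $\hat y$ of the memory,*
$$\mathbb E|Cx_t-\hat y(\mu_t)|^2\gtrsim g^2/S^2 .$$
*A prediction error that stays bounded as $\tau$ grows therefore requires at least $\sigma\tau/\ln2-O(1)$ bits.*

*Proof.* Condition on the noise before interval $t-D$. This fixes $u_0,\dots,u_{t-1}$. Then $Cx_t$ is Gaussian with covariance
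$$\int_0^{Dh}Ce^{As}EVE^Te^{A^Ts}C^T\,ds,$$
whose trace is $\gtrsim g^2$ because $(A,E,C)$ is minimal. Some coordinate of $Cx_t$ thus has density $\lesssim1/g$. For a small constant $c$, that coordinate is farther than $cg/S$ from all $S$ possible predictions with probability at least $1/2$. ∎

The architecture of Section IV shares with the Smith predictor the use of gains $K$ and $L$ designed without the delay. It differs in two respects.

- It determines the effect of its past commands after the measurement arrives. The measurement supplies the leading digits, and the memory supplies the rest.
- Its internal model (18) is unstable and runs in open loop, which is the feature that makes the Smith predictor fail for exponentially unstable plants. Here the state of that model lies on a lattice and is recovered exactly at every step of a clean run, so errors in it do not accumulate.

## VII. Discussion

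An internal model of the delay is often inferred from good performance. For the unstable plants studied here, the strength of that inference depends on the disturbances. Under Gaussian noise, a cost arbitrarily close to the optimum is compatible with $\frac k2\log_2\tau+O(1)$ bits, too few to predict the next sensor value. Under power-law impulses, every controller within a constant factor of the optimum needs a number of bits at least proportional to the delay.

In each case the memory is of the order of the logarithm of the largest disturbance that the controller must recognize. A disturbance must be recognized even when its probability is exponentially small in $\tau$, because mistaking it for a different past has an exponentially large cost.

The results are asymptotic in $\tau$, and the constants have not been optimized. They count information retained between updates. Within an update, the construction uses an exact plant model and arithmetic on exponentially large signals. It also uses the physical delay to carry labels, a possibility that the lower bounds cover. We therefore offer it as evidence of what optimality does and does not imply, and not as a model of the cerebellum.

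Marginally stable plants, signal-dependent noise, and the sharp constant in Theorem II.2(2) remain open.

## Appendix A. A Three-Bit Clock

**Proof of Lemma IV.2.** The registers are a bit $\beta_t$, a lap count $\gamma_t$ and a position $\pi_t$. The controller reads their values at $t-D$ from the label. It stores $\beta_{t-1}$, the parity of $\gamma_{t-1}$, and whether $\pi_{t-1}=\gamma_{t-1}-1$. Using the first case that applies, it sets
$$(\beta_t,\gamma_t)=\begin{cases}(\beta_{t-1},\,0),&\beta_{t-1}\ne\beta_{t-D},\\(\beta_{t-1},\,\gamma_{t-D}+1),&\gamma_{t-D}<2D-1,\\(1-\beta_{t-1},\,0),&\text{otherwise,}\end{cases}$$
$$\pi_t=\begin{cases}0,&\gamma_t\not\equiv\gamma_{t-1}\pmod2,\\\gamma_t,&\pi_{t-1}=\gamma_{t-1}-1,\\\pi_{t-D},&\text{otherwise.}\end{cases}$$
The phase is $\varphi_t=(D\gamma_t+\pi_t)\bmod2D$. Call a change of $\beta$ a *flip*.

Consider a stretch without faults. Two flips in the same residue class modulo $D$ are at least $2D^2$ intervals apart, because the lap count must climb from $0$ to $2D-1$. The first $2D^2$ intervals thus contain at most $D$ flips. Since $D\ge2$, they contain $D$ consecutive intervals without a flip.

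From the end of those intervals until the next flip, $\beta_{t-1}=\beta_{t-D}$, so the lap counts increase. A flip therefore occurs at some time $t_1$ within $2D^2$ further intervals.

For $t_1<t<t_1+D$ the first case applies, and $\gamma_t=0$. The counts then increase together until the next flip, at $t_1+2D^2$, where the pattern repeats. Hence
$$\gamma_t=\lfloor(t-t_1)/D\rfloor\bmod2D\qquad(t\ge t_1).$$

For $t>t_1$, the parity of $\gamma_t$ changes exactly when $t\equiv t_1\pmod D$, so this class has position $0$. Number the laps from time $t_1+2D^2$. We claim that, for $0\le i<D$, the class $t\equiv t_1+i$ has position $i$ from lap $i$ onward.

Suppose the claim holds for $i-1$. From lap $i-1$ onward, the second case for $\pi_t$ then applies to class $i$ exactly when $\gamma_t=i$, and it sets $\pi_t=i$. In all other laps the position is retained. This proves the claim.

Thus $\varphi_t=(t-t_1)\bmod2D$ for $t\ge t_1+3D^2$. This time is within $8D^2$ intervals of the start of the stretch. ∎

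## Appendix B. Recovery from Errors

**Proof of Lemma V.2.** Put
$$H_t=1+|Px_t|+\max_{0\le i\le M}\|u_{t+i}\|,\qquad n_t=|\omega_t|+|\omega_t'|.$$
In this proof, the constants in exponents $O(M)$ depend only on the plant and $h$. Factors that depend on $\delta_0$, the label dimension, the weights or the noise laws are absorbed by taking $M$ large.

*Growth in any state.* Except at a restart, every token in (16) has norm $\lesssim F\ell$, so $\|u_{t+D}\|\le e^{O(M)}$.

Consider a restart. The true label equals $g^{-1/2}\mathcal R\mathcal Du_t$, and the nearest lattice point to a vector has at most twice its norm. Hence the decoded tokens, $r_{t+1}$ and $\hat u_t$ are bounded by $e^{O(M)}(H_t+n_t)$, even when there is a fault. Also
$$|\hat x_{t+1}-x_{t+1}|\lesssim|\omega_t|+\|u_t-\hat u_t\|.$$
It follows that $\|u_{t+D}\|\le e^{O(M)}(H_t+n_t)$.

Since $H_{t+1}\lesssim H_t+n_t+\|u_{t+D}\|$, we always have
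$$H_{t+1}\le e^{O(M)}(H_t+n_t).\tag{27}$$
With a synchronized clock there is at most one restart per epoch. The growth factor over a bounded number of epochs is then also $e^{O(M)}$.

*Recovery without faults.* Let $D_1=9D^2$, and suppose the $D_1$ intervals before $t$ have no fault. By Lemma IV.2, the last $10D$ of them have a synchronized clock. They contain three consecutive complete epochs and the interval that follows. By the switching rule, one of these epochs ends at a time $t_1$ of one of two kinds.

(a) The epoch was a running one, and the run continues at $t_1$. Then $|Px_{t_1}|\le g^2+|v_{t_1}|$ by (17).

(b) The epoch began with a restart at $t_0=t_1-2D$, after a complete epoch of rest. The label read at $t_0$ has zero tokens, so
$$|q_{t_0}-Px_{t_0+1}|\lesssim\ell+|\omega_{t_0}|.$$
If $q_{t_0}$ is small, this bounds $Px_{t_0+1}$ directly. Otherwise $\Gamma U_0(q_{t_0})=-\Phi^Dq_{t_0}$, which cancels the contribution of $q_{t_0}$ to the state at time $t_0+D+1$. All other input terms acting during the epoch are at most $e^{O(M)}$.

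In both cases $u_{t_1},\dots,u_{t_1+M}$ were issued in the second half of an epoch, so none is a restart command. This bounds $H_{t_1}$. Propagating from $t_1$ to $t$ gives
$$H_t\le e^{O(M)}\Big(1+\sum_{i=1}^{D_1}n_{t-i}\Big).\tag{28}$$

*Faults.* Let $t\ge D_1$, and divide the past into windows of length $D_1$, counting backward from $t$. Let $I$ be the number of consecutive complete windows, starting with the most recent, that contain a fault. By independence,
$$\mathbb P(I\ge i)\le(D_1e^{-cg})^i.$$
Apply (28) at time $t-ID_1$, or use $H_0=1$ if no complete window remains. Then (27) gives
$$H_t\le e^{O(M)(1+ID_1)}\Big(1+\sum_{i=1}^{(I+1)D_1}n_{t-i}\Big).$$

The product $MD_1$ is polynomial in $M$, whereas $g$ is exponential. Sum over the values of $I$, using the Cauchy–Schwarz inequality and the eighth moment of $n_t$. This gives $\mathbb EH_t^4\le e^{O(M)}$ for $t\ge D_1$. For earlier times the moments are finite by (27).

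Finally, $(I-P)x_t$ is the state of a stable linear system driven by $u_t$ and $d_t$. Its fourth moments are therefore finite and satisfy the same bound in the limit. ∎

## References

[1] H. L. More and J. M. Donelan, "Scaling of sensorimotor delays in terrestrial mammals," *Proc. R. Soc. B*, vol. 285, 20180613, 2018.

[2] R. C. Miall, D. J. Weir, D. M. Wolpert, and J. F. Stein, "Is the cerebellum a Smith predictor?" *J. Motor Behav.*, vol. 25, no. 3, 1993.

[3] F. Crevecoeur and M. Gevers, "Filtering compensation for delays and prediction errors during sensorimotor control," *Neural Comput.*, vol. 31, no. 4, 2019.

[4] O. J. M. Smith, "Closer control of loops with dead time," *Chem. Eng. Prog.*, vol. 53, no. 5, 1957.

[5] D. L. Kleinman, "Optimal control of linear systems with time-delay and observation noise," *IEEE Trans. Autom. Control*, vol. 14, no. 5, 1969.

[6] D. Cao, N. J. Cowan, and J. S. Freudenberg, "Optimal estimation with sensor delay," arXiv:2210.12123, 2022.

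[7] L. Mirkin and N. Raskin, "Every stabilizing dead-time controller has an observer–predictor-based structure," *Automatica*, vol. 39, no. 10, 2003.

[8] D. Volkinshtein and R. Meir, "Delayed feedback control requires an internal forward model," arXiv:0909.2540, 2009.

[9] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, 2004.

[10] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," arXiv:1612.02126, 2016.

[11] V. Kostina, Y. Peres, G. Ranade, and M. Sellke, "Exact minimum number of bits to stabilize a linear system," arXiv:1807.07686, 2018.

[12] R. Fox and N. Tishby, "Minimum-information LQG control, Part II: Retentive controllers," arXiv:1606.01947, 2016.

[13] E. Kutay, A. Eryilmaz, and N. Shroff, "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414, 2026.

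[14] R. Zamir, S. Shamai, and U. Erez, "Nested linear/lattice codes for structured multiterminal binning," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[15] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," arXiv:cs/0601007, 2006.

[16] S. Mitter and A. Sahai, "Information and control: Witsenhausen revisited," in *Learning, Control and Hybrid Systems*. Springer, 1999, pp. 281–293.

[17] T. Insperger, "Act-and-wait concept for continuous-time control systems with feedback delay," *IEEE Trans. Control Syst. Technol.*, vol. 14, no. 5, 2006.

[18] E. W. Dijkstra, "Self-stabilizing systems in spite of distributed control," *Commun. ACM*, vol. 17, no. 11, 1974.

[19] L. Boczkowski, A. Korman, and E. Natale, "Minimizing message size in stochastic communication patterns: Fast self-stabilizing protocols with 3 bits," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2017.
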